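\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\hel}{d_{\rm H}^2}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf How Much Evidence Is in the Surplus?\\ Sharp Rates for Blockwise Classifier Two-Sample Tests under Severe Sample Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one sample is $Q$ times as large as the other, a classifier two-sample test can be run on $Q$ balanced blocks and the resulting $p$-values merged. Zhou and Yu recently proposed this construction as a way to turn surplus majority observations into evidence. We ask how many pooled majority observations the $Q$ blocks are worth. For distributions on a large alphabet and a minority sample of size $n$, we determine the minimax separation rate of their test over all nondegenerate learners. It is the rate that an unrestricted test attains with only $n\log\log Q$ majority observations, and no merging rule that is valid under exchangeability does better. Sharing a representation across blocks, which was introduced to save computation, raises the effective size to $n\log Q$. Without a shared representation, and for $Q$ between $\log n$ and nearly $\sqrt n$, the effective size is $n\log Q$ even if each block runs an arbitrary procedure and its short report is processed by an arbitrary rule. Each of the two design choices, balanced training and exchangeable merging, therefore costs one logarithm. The lower bounds hide the signal behind a signed mixture of Poisson laws, and the matching learners use weights of the kind found in unseen-species estimation.
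\end{abstract}

\section{Introduction}

In fraud screening, rare-disease studies and many other problems, one population is scarce while the other can be sampled at little cost. A test of whether the two populations differ should profit from the larger sample. When the sample space is large, the profit can be considerable. Abundant majority observations reveal which regions are common, and a test can then discount the noise that those regions contribute.

Classifier two-sample tests (C2STs) compare two samples through the held-out accuracy of a trained classifier \citep{lopez,kim}. \citet{zy} adapt them to severe imbalance. Their IAD-C2ST cuts the majority training sample into $Q$ blocks, each as large as the minority training sample. It fits one classifier per block, evaluates all of them on a common test set, and merges the $Q$ exchangeable $p$-values by a rule of \citet{gwr}. Their EIAD-C2ST repeats this with the training and test halves swapped, and a representation-amortized variant shares one encoder among the blocks. They prove asymptotic validity, and consistency for classifiers with a given margin. Those results do not say how much is gained as $Q$ grows.

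There is a natural yardstick for that gain. For distributions on $k$ points, with $n$ minority and $nL$ majority observations and $k\ge nL$, the smallest detectable total variation distance is of order
\begin{equation}\label{eq:rate}
\eps_L:=\Big(\frac{k^2}{n^3L}\Big)^{1/4}
\end{equation}
\citep{bv,dk}, extending the balanced case of \citet{cdvv}. \citet{ghp} show that a single classifier trained on all the data attains the optimal rates in several related problems, sometimes up to logarithmic factors. They also point out the value of classifiers that rarely predict one of the labels. None of these works restricts the training to balanced blocks.

A separate literature studies the cost of combining local analyses. \citet{svvv} prove minimax lower bounds for combining test statistics from independent Gaussian studies. \citet{dgkr} and \citet{amn} study closeness testing under communication constraints, with samples from both distributions on every machine or with one machine per distribution. Our blocks are different: they share the scarce sample and divide the abundant one. It is also known that conservative merging of dependent $p$-values can waste power \citep{gs}. We are not aware of a minimax rate, optimized over the learner, for a blockwise test of the present kind.

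This paper finds such rates. We call $L$ the \emph{effective imbalance ratio} of a class of tests if the minimax separation rate of the class is $\eps_L$. Table~\ref{tab} collects the answers. Our contributions are as follows.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & Exchangeable merging & Arbitrary merging\\
\midrule
Each classifier sees one block & $\log\log Q$ \ (Theorem~\ref{thm:exch}) & $\log Q$ \ (Theorem~\ref{thm:any})\\
Classifiers share an encoder & $\log Q$ \ (Theorem~\ref{thm:exch}) & $Q$ \ (known)\\
\bottomrule
\end{tabular}
\caption{Effective imbalance ratios, under the conditions of the cited theorems. The last entry is \eqref{eq:rate} for $k\ge nQ$, since an encoder can run any test and announce the verdict through the classifiers.}\label{tab}
\end{table}

\begin{enumerate}[leftmargin=*]
\item \textbf{The minimax rate of (E)IAD-C2ST.} Its effective ratio is $\log\log Q$. The lower bound holds for every nondegenerate learner and every merging rule that is valid under exchangeability. The upper bound uses the statistic and the merging rule of \citet{zy} unchanged.

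\item \textbf{A statistical role for representation amortization.} A shared encoder raises the effective ratio to $\log Q$, and no further.

\item \textbf{A limit for all merging rules.} Let every block run any procedure and issue a short report, and let the reports be processed in any way. The effective ratio is then $\log Q$. It is attained by averaging the held-out accuracies of a suitable learner.
\end{enumerate}

Section~\ref{sec:methods} describes the tests and the learners. Section~\ref{sec:theory} states the theorems and explains their proofs, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in the Appendices.

\section{Methods}\label{sec:methods}

Let $P_X$ and $P_Y$ be distributions on $[k]=\{1,\dots,k\}$. We test $P_X=P_Y$ against
\[
\Theta_\eps=\{(P_X,P_Y):\TV(P_X,P_Y)\ge\eps\}
\]
at a fixed level $\alpha\in(0,1)$. The minority training and test samples each contain $n$ independent draws from $P_X$. The majority training and test samples each contain $m=Qn$ independent draws from $P_Y$. The majority training sample is partitioned at random into $Q$ blocks of size $n$. We write $\ell=\log Q$ and $P(f)=\sum_iP(i)f(i)$.

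\subsection{Blockwise Classifier Tests}

A classifier is a map $f:[k]\to[0,1]$. It labels a test point $z$ as ``minority'' with probability $f(z)$, independently across points and classifiers. Deterministic classifiers are included.

Under \emph{full refitting}, $f_q$ is obtained by applying one fixed learner to the minority training sample, the $q$th block, a common seed and a private seed. The private seeds are i.i.d. Under \emph{representation amortization}, the learner also receives the output of an encoder, which is fitted to the whole training sample before it is partitioned. In both cases $(f_1,\dots,f_Q)$ is exchangeable.

Let $A_q$ and $B_q$ be the fractions of the minority and majority test points that $f_q$ labels as minority. The statistic and $p$-value of \citet{zy} are
\[
T_q=\frac{B_q-A_q}{\sqrt{A_q(1-A_q)/n+B_q(1-B_q)/m}},\qquad p_q=\Phi(T_q).
\]
If the denominator vanishes, $p_q=\ind\{A_q\le B_q\}$. IAD-C2ST rejects when $g_{\rm exch}(p)\le\alpha$, where
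\begin{equation}\label{eq:gexch}
g_{\rm exch}(p)=\min_{1\le v\le l\le Q}\Big(\frac{lC_Q}{v}+1\Big)\mathrm{HM}_{l,v},\qquad C_Q=\ell+\log\ell+1,
\end{equation}
and $\mathrm{HM}_{l,v}$ is the harmonic mean of the $v$ smallest of $p_1,\dots,p_l$. EIAD-C2ST computes the merged values $p^{(1)},p^{(2)}$ for the two train--test orientations. It rejects when $\min(p^{(1)},p^{(2)})\le\alpha/3$ or $\max(p^{(1)},p^{(2)})\le2\alpha/3$.

\begin{definition}[Exchangeably valid rule]
A measurable $g:[0,1]^Q\to[0,\infty)$ is \emph{exchangeably valid} if $\bbP(g(p)\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$ and every exchangeable vector $p$ with $\bbP(p_1\le u)\le u$ for all $u\in[0,1]$.
\end{definition}

\citet{gwr} prove that $g_{\rm exch}$ is exchangeably valid. So is every rule that is valid under arbitrary dependence, such as Bonferroni's.

\subsection{An Extrapolating Learner}\label{sec:learner}

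Optimal tests for unequal samples give category $i$ a weight that decreases with its majority frequency, estimated from the large sample \citep{dk}. One block is too small for that estimate. It can, however, produce a noisy \emph{unbiased} estimate of the weight, and the noise averages out across blocks.

Fix $L\ge1$. Using the common seed, subsample a Poisson number of minority training points with mean $n/4$, and let $N_i$ count those equal to $i$. From block $q$ take two disjoint subsamples of independent Poisson sizes with mean $n/4$, with counts $N_{qi}$ and $N'_{qi}$. With the convention $0/0=0$, put
\begin{equation}\label{eq:learner}
u_{qi}=\frac{N_i-N_{qi}}{N_i+N_{qi}},\qquad
h(y)=\frac{(-L)^y\,y!}{(2y+3)!}+\frac1L,\qquad
F_q(i)=h(N'_{qi})\,u_{qi}.
\end{equation}
Since $(2y+1)!\ge4^y(y!)^2$, we have $|F_q|\le H:=2e^{L/4}$. For a dilution factor $G\ge H$, the classifier is
\[
f_q=\tfrac12(1+F_q/G).
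\]
If a subsample cannot be drawn, set $f_q\equiv1/2$. This happens with probability $O(Qe^{-cn})$ and is ignored below.

The reason for the choice of $h$ is that, for $N\sim\Poi_\lambda$ and $x=\sqrt{L\lambda}$,
\begin{equation}\label{eq:weight}
\E h(N)=e^{-\lambda}\,\frac{x-\sin x}{x^3}+\frac1L\ \asymp\ \frac1{1+L\lambda}+\frac1L .
\end{equation}
On average, $h$ imitates the weight from a sample $L$ times as large, at a cost in variance that is exponential in $L$. The same trade-off governs the smoothed Good--Toulmin estimators of \citet{osw}, which suggested this construction.

\subsection{A Representation-Amortized Version}\label{sec:ra}

An encoder has no need to extrapolate. It draws the counts $N_i$ as above. From the pooled majority training sample it draws two disjoint Poisson subsamples with mean sizes $n/4$ and $nL/4$, with counts $N_{1i}$ and $N''_i$. Its output is
\[
F(i)=\Big(\frac1{1+N''_i}+\frac1L\Big)u_{1i}.
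\]
Every block uses $F_q=F$ and $f_q=\frac12(1+F_q/G)$. Here $|F_q|\le H:=2$, and the blocks differ only in their label randomization.

\section{Theoretical Properties}\label{sec:theory}

All limits are taken along sequences of problems satisfying the following condition.

\begin{assumption}[Large alphabet and polynomial imbalance]\label{ass}
We have $n\to\infty$, $Q\to\infty$, $\log Q=O(\log n)$, $k/(n\log n)\to\infty$ and $0<\eps\le1/12$.
\end{assumption}

Fix $\underline\pi\in(0,1/2)$ and define the nondegeneracy event
\[
\mathcal N=\{\underline\pi\le P_Y(f_q)\le1-\underline\pi\ \text{ for all }q\}.
\]
Assumption~3 of \citet{zy}, on which their validity theorem rests, says that $\mathcal N$ holds almost surely under the null.

\begin{theorem}[Exchangeable merging]\label{thm:exch}
Let Assumption~\ref{ass} hold. Put $L_*=\log\log Q$ under full refitting and $L_*=\log Q$ under representation amortization.
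\begin{enumerate}[label=(\roman*)]
\item (Lower bound.) If $\eps/\eps_{L_*}\to0$, then for every learner and every exchangeably valid rule $g$,
\[
\limsup\ \inf_{\Theta_\eps}\ \bbP\big(g(p_1,\dots,p_Q)\le\alpha,\ \mathcal N\big)\le\alpha .
\]
The same holds for the rejection event of EIAD-C2ST, with $\mathcal N$ imposed in both orientations.
\item (Upper bound.) Use the learner of Section~\ref{sec:learner} or Section~\ref{sec:ra}, respectively, with $L=L_*$ and $G=4\sqrt{\ell/L}$. Then $1/4\le f_q\le3/4$, and IAD-C2ST and EIAD-C2ST have size at most $\alpha+o(1)$ uniformly over the null. If $\eps/\eps_{L_*}\to\infty$, their power tends to one uniformly over $\Theta_\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}[The event $\mathcal N$]
In the alternatives used for part~(i), $P_Y$ has full support. The law of the training data is then absolutely continuous with respect to its law under the null $(P_Y,P_Y)$. So if a learner satisfies Assumption~3 of \citet{zy} at every null, $\mathcal N$ may be deleted from the statement.
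\end{remark}

One might try to escape Theorem~\ref{thm:exch} by using degenerate classifiers, a different local test, or a merging rule calibrated to the actual dependence between blocks. The next definition allows all three.

\begin{definition}[Test based on short reports]\label{def:reports}
Fix $b\ge1$ and $\tau\in(0,1]$. Block $q$ sees all $2n$ minority observations, its own majority block, a common seed and an independent private seed. From these it computes a string $U_q\in\{0,1\}^b$ and functions $f_{q,1},\dots,f_{q,m}:[k]\to[0,1]$. Its report is $M_q=(U_q,V_q)$, where
\[
V_q=\frac1m\sum_{r=1}^mf_{q,r}(Y^{te}_r)+\frac{\tau}{\sqrt n}\,\gamma_q ,
\]
$Y^{te}$ is the common majority test sample, and the $\gamma_q$ are independent standard normal variables. The decision is any measurable function of the reports, the minority observations and the common seed.
\end{definition}

A fully refitted C2ST reports $U_q=nA_q$, with $b=\lceil\log_2(n+1)\rceil$, and $V_q$ is $B_q$ with a little noise. For $\tau=1/\log n$, that noise is a vanishing fraction of the standard error of a nondegenerate block test. The noise plays no part if the blocks do not use the common majority test sample. Thus the definition also covers any balanced two-sample test run in each block, with its $p$-value rounded to $b$ bits.

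\begin{theorem}[Arbitrary merging]\label{thm:any}
Let Assumption~\ref{ass} hold, and put $J=b+\log n+\tau^{-2}$.
\begin{enumerate}[label=(\roman*)]
\item (Lower bound.) If $QJ=o(\sqrt{n/\log n})$ and $\eps/\eps_{\log(QJ)}\to0$, then every test in Definition~\ref{def:reports} satisfies
\[
\inf_{\Theta_\eps}\bbP(\text{reject})\le\sup_{P_X=P_Y}\bbP(\text{reject})+o(1).
\]
\item (Upper bound.) Use the learner of Section~\ref{sec:learner} with $L=\log Q$ and $G=H$. Reject when
\[
\frac1Q\sum_{q=1}^Q(A_q-V_q)\ge\frac{C_1}{G\sqrt{\alpha nL}},
\]
where $C_1$ is a large universal constant. The size is at most $\alpha+o(1)$ uniformly over the null. If $\eps/\eps_{\log Q}\to\infty$, the power tends to one uniformly over $\Theta_\eps$.
\end{enumerate}
\end{theorem}

The two parts match whenever $J\le Q^{O(1)}$ and the condition on $QJ$ holds. For C2ST reports with $\tau=1/\log n$, this includes the range $\log n\le Q\le n^{1/2-c}$ for any $c>0$.

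\begin{remark}[Sample sizes]
Take $\eps$ fixed and $Q\asymp n^{1/3}$. An unrestricted test needs $n\asymp k^{3/5}$ minority observations. Tests based on short reports need $n\asymp k^{2/3}/(\log k)^{1/3}$, and IAD-C2ST needs $n\asymp k^{2/3}/(\log\log k)^{1/3}$. Discarding all blocks but one gives $n\asymp k^{2/3}$.
\end{remark}

\paragraph{Ideas of the proofs.}
As in \citet{cdvv} and \citet{dk}, the signal is placed on light categories and masked by heavy ones. We spread the heavy rates over a grid. Up to an error $e^{-cL}$, the count of a light category in \emph{one} block is then a signed mixture of the counts of heavy categories. Such approximations are familiar from support-size lower bounds \citep{wy}. Here the mixture lets us move the signal onto the heavy categories, where it is undetectable if $\eps\ll\eps_L$.

It remains to decide how small the error must be. An exchangeably valid rule can exploit only a failure of marginal validity, and only at levels above about $1/Q$. An error of $1/\log Q$ is too small for that, so $L\asymp\log\log Q$ suffices. An arbitrary rule can add up $Q$ small errors, which requires $L\asymp\log Q$. In that case we must also show that short reports reveal little beyond one-block marginals. This is a local, quantitative form of a principle from zero-rate distributed testing \citep{sp}. We prove it with an information bound in the style of \citet{bjks}.

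\section{Conclusion and Discussion}\label{sec:disc}

Blockwise testing does extract evidence from the majority surplus, but in the worst case the amount grows very slowly. Averaging accuracies and sharing a representation each remove one logarithm. A power of $Q$ is gained only by leaving both frameworks studied here. These are worst-case statements about rates. They do not conflict with the finite-sample gains observed by \citet{zy}, and our learners are meant to establish the rates, not for practical use.

Some restrictions remain. Theorem~\ref{thm:exch}(i) makes no claim about degenerate classifiers. Theorem~\ref{thm:any}(i) covers them under full refitting, but we do not know whether the noise in $V_q$ can be removed. Its bound on $Q$ cannot simply be dropped. If each block forwards one observation, the final rule holds $Q$ majority observations, which is more than $n\log Q$ once $Q\gg n\log n$. The range between $Q\approx\sqrt n$ and $Q\approx n$ is open for arbitrary rules.

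\appendix

\section{Preliminaries}

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $\|\cdot\|$ for the $L^1$ norm of a signed measure and $\hel(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $\|\mu-\nu\|^2\le4\hel(\mu,\nu)$ and $\hel\le\mathrm{KL}$.

\subsection{Nearly valid $p$-values}

\begin{lemma}\label{lem:valid}
Let $P^*$ and $P_Y$ be possibly random distributions, given which $(f_1,\dots,f_Q)$ is exchangeable. Given all of these, let the minority and majority test samples be independent i.i.d.\ samples from $P^*$ and $P_Y$. For a sequence $\delta_n\to0$, put
\[
\mathcal M=\mathcal N\cap\Big\{\max_q|P^*(f_q)-P_Y(f_q)|\le\delta_n/\sqrt{n\ell}\Big\}.
\]
Then $\bbP(g(p)\le\alpha,\ \mathcal M)\le\alpha+o(1)$, uniformly over such experiments and over exchangeably valid $g$.
\end{lemma}

\begin{proof}
Condition on the classifiers and the two distributions, on the event $\mathcal M$. Group the majority test points into $n$ groups of size $Q$. Then $A_q-B_q$ is an average of $n$ i.i.d.\ variables in $[-1,1]$ whose variance is bounded below. Let $T^0$ be its standardization. Cram\'er's theorem \citep[Chapter VIII]{petrov} gives
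\[
\bbP(T^0\ge x)=\Phi(-x)\{1+O((1+x^3)/\sqrt n)\}\qquad(0\le x\le n^{1/6}),
\]
with a constant depending only on the variance bound. For $x<0$ we use the Berry--Esseen theorem.

By Hoeffding's inequality, $A_q$ and $B_q$ are within $C\sqrt{\ell/n}$ of their means with probability $1-O(Q^{-3})$. On that event,
\[
-T_q=T^0+O(\delta_n/\sqrt\ell)+O(\ell/\sqrt n)=T^0+o(\ell^{-1/2}).
\]
A shift of $o(\ell^{-1/2})$ changes $\Phi(-x)$ by a factor $1+o(1)$ for $x\le2\sqrt\ell$. Hence there is a sequence $\delta'_n\to0$ with
\[
\bbP(p_q\le u,\ \mathcal M)\le(1+\delta'_n)u\qquad(Q^{-2}\le u\le1).
\]
In particular, $\bbP(\min_qp_q<Q^{-2},\ \mathcal M)=O(1/Q)$.

Toss an independent coin with probability $1/(1+\delta'_n)$ of heads. Set $p^*=p$ if the coin shows heads, $\mathcal M$ holds and $\min_qp_q\ge Q^{-2}$. Otherwise set $p^*=(1,\dots,1)$. Then $p^*$ is exchangeable and $\bbP(p_1^*\le u)\le u$ for all $u$, so $\bbP(g(p^*)\le\alpha)\le\alpha$. Finally, $\bbP(p^*\ne p,\ \mathcal M)\to0$.
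\end{proof}

Bounds for one orientation pass to EIAD-C2ST through the inequality behind Hommel's rule:
\begin{equation}\label{eq:hommel}
\ind\{\text{EIAD-C2ST rejects}\}\le\frac12\sum_{o=1}^2\Big(\ind\{p^{(o)}\le\alpha/3\}+\ind\{p^{(o)}\le2\alpha/3\}\Big).
\end{equation}

\subsection{A signed Poisson mixture}

For $j=0$ and for odd $j\ge1$, let $t_j=j^2/L$. Sums over $j$ run over the odd positive integers.

\begin{lemma}\label{lem:mix}
There are universal constants $L_0\ge1$ and $c_0,C>0$ such that, for $L\ge L_0$, there are real numbers $\rho_j$ with $\sum_j\rho_j=1$ and $|\rho_j|\le Cj^{-1}e^{-4t_j}$ for which $\hat\rho_z:=\sum_j\rho_j\Poi_{t_j}(z)$ satisfies
\[
|\hat\rho_z-\ind\{z=0\}|\le Ce^{-c_0L}2^{-z}\qquad(z=0,1,2,\dots).
\]
\end{lemma}

\begin{proof}
For $\operatorname{Re}v>0$, the Fourier series of the square wave gives
\[
\Sigma(v):=\frac4\pi\sum_j\frac{(-1)^{(j-1)/2}}je^{-j^2v}
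=\int_{\mathbb R}\frac{e^{-x^2/(4v)}}{\sqrt{4\pi v}}\operatorname{sgn}(\cos x)\,dx .
\]
The identity for real $v$ extends by analyticity. The kernel integrates to one, and $\operatorname{sgn}(\cos x)=1$ for $|x|<\pi/2$. If $v=(5-y)/L$ with $|y|\le2$, then $|v|\ge3/L$ and $\operatorname{Re}(1/v)\ge L/7$. Therefore $|\Sigma(v)-1|\le Ce^{-c_0L}$.

Put $\rho_j=4(-1)^{(j-1)/2}e^{-4t_j}/\{\pi j\,\Sigma(4/L)\}$. Then $\sum_z\hat\rho_zy^z=\Sigma((5-y)/L)/\Sigma(4/L)$. Cauchy's estimate on the circle $|y|=2$ completes the proof.
\end{proof}

\subsection{The priors}\label{app:prior}

Let $L_0\le L=O(\log n)$, and put
\[
k'=k-3n,\qquad\theta=12n\eps/k',\qquad s=k'\theta^2 .
\]
The condition $\eps/\eps_L\to0$ is equivalent to
\begin{equation}\label{eq:small}
s^2L/n\to0,
\end{equation}
which we assume in Appendices A--C. It implies $\theta\le n^{-1/4}\le t_1$ for large $n$.

We give every category two rates $(a_i,\lambda_i)$ and take $P_X\propto a$ and $P_Y\propto\lambda$. There are $3n$ fixed categories with $a_i=\lambda_i=1$. The other $k'$ categories are i.i.d., as follows.
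\begin{itemize}
\item With probability $\omega_j=(nL/k')j^{-4}e^{-t_j}$, for odd $j$, the category has type $j_i=j$ and $a_i=\lambda_i=\theta+t_j$.
\item With the remaining probability $\omega_0=1-o(1)$, it has type $j_i=0$ and $\lambda_i=\theta$. In that case $a_i$ is uniform on $\{0,2\theta\}$ with probability $u$, and $a_i=\theta$ otherwise.
\end{itemize}
Call this prior $\Pi_u$, for $u\in[0,1]$.

The prior $\Pi_0$ is supported on the null. The sum $\sum_it_{j_i}$ has mean at most $\pi^2n/8$ and variance $O(n)$, so $\sum_i\lambda_i\le5.3n$ with probability tending to one. Under $\Pi_1$ we have $\sum_i|a_i-\lambda_i|=12n\eps(1+o_{\bbP}(1))$ and $\sum_i(a_i-\lambda_i)=o_{\bbP}(n\eps)$. Since $12>2\times5.3$, it follows that $\Pi_1(\Theta_\eps)\to1$.

Given the rates, let $N_i\sim\Poi_{a_i}$ and $N_{qi}\sim\Poi_{\lambda_i}$ be independent. Each family of counts has a Poisson total with mean at least $3n$. Listing the counted items in random order and keeping the first $n$ or $2n$ produces a sample with the correct law, except on an event of total probability $O(Qe^{-cn})$. On that event we use a default sample. We may thus regard the minority sample and the majority blocks as functions of these counts and of independent seeds.

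Define two signed measures of total mass zero,
\[
D_1=\tfrac\theta2(\Poi_{2\theta}-\Poi_0),\qquad D_2=\tfrac12(\Poi_{2\theta}+\Poi_0)-\Poi_\theta .
\]
For $v\in\{1,2\}$ we have $|D_v(x)|\le\theta^2$ when $x<v$, and $|D_v(x)|\le\theta^{2-v}(2\theta)^x/x!$ when $x\ge v$. Since $2\theta\le\theta+t_j$,
\[
\|D_v\|\le C\theta^2,\qquad|D_v(x)|\le C\theta^2e^{t_j}(1+t_j^{-v})\Poi_{\theta+t_j}(x).
\]
Set $\chi_v(x,0)=0$ and, for odd $j$,
\[
\chi_v(x,j)=\frac{\omega_0D_v(x)\rho_j}{\omega_j\Poi_{\theta+t_j}(x)} .
\]
Then $|\chi_v(x,j)|\le C(s/nL)\,j^3e^{-2t_j}(1+t_j^{-v})$. Substituting $j^2=Lt_j$ gives
\begin{equation}\label{eq:chi}
|\chi_1(x,j)|\le C\frac{s\sqrt L}n\min(1,\sqrt{t_j}),\qquad
e^{t_j}|\chi_2(x,j)|\le C\frac{sL}{nj}.
\end{equation}
Directly from the definition, we also have
\begin{equation}\label{eq:chimean}
\E\big[|\chi_v(N_i,j_i)|;\ j_i=j\big]\le C\theta^2/j .
\end{equation}

\section{Proof of Theorem~\ref{thm:exch}(i)}

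Draw the distributions from $\Pi_1$, and represent only the training samples by Poisson counts. We will replace the law of the minority test sample by a nearby law $P^*$ for which every classifier has a negligible margin.

\paragraph{Step 1. (Changing the test distribution.)}
Under full refitting, take $L=c_0^{-1}\log\ell$ and $\eta_i=\chi_1(N_i,j_i)$. Under representation amortization, take $L=L_0$ and $\eta_i=0$. For the fixed categories, $\eta_i=0$ in both cases. Condition \eqref{eq:small} holds. By \eqref{eq:chi}, $|\eta_i|\le a_i$ for large $n$, so $a_i^*=a_i-\eta_i$ defines a distribution $P^*\propto a^*$.

By \eqref{eq:chi} and \eqref{eq:chimean}, with $0/0=0$,
\[
\E\sum_i\frac{\eta_i^2}{a_i}\le Cs\cdot\frac{s\sqrt L}n\sum_j\frac1{j\sqrt{t_j}}\le C\frac{s^2L}n\to0 .
\]
Normalizing the vectors $\sqrt{a^*}$ and $\sqrt a$ gives
\[
\hel(P^*,P_X)\le\frac{4\sum_i(\sqrt{a_i^*}-\sqrt{a_i})^2}{\sum_ia_i}\le\frac2n\sum_i\frac{\eta_i^2}{a_i}.
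\]
So drawing the $n$ minority test points from $P^*$ instead of $P_X$ changes the joint law of the experiment by $o(1)$ in total variation.

\paragraph{Step 2. (The remaining margin.)}
Let $v_i=a_i^*-\lambda_i$. Then $|v_i|\le1$. The expected number of categories with $j_i\neq0$ is $O(nL)$, and $|\eta_i|\le Cn^{-1/2}$. Hence $\sum_i\E v_i^2\le s+CL\le C\sqrt n$.

Fix $q$. Let $\mathcal G_i=(N_i,N_{qi})$ under full refitting, and $\mathcal G_i=(N_i,j_i)$ under representation amortization. In either case, given all the $\mathcal G_i$, the $v_i$ are independent of one another and of $f_q$. We claim that
\begin{equation}\label{eq:bias}
\beta:=\sum_i\E\big|\E[v_i\mid\mathcal G_i]\big|=o(\sqrt{n/\ell}).
\end{equation}
Under full refitting, each random category satisfies
\[
\E[v_i;\ N_i=x,\ N_{qi}=y]=\omega_0D_1(x)\Big\{\Poi_\theta(y)-\sum_j\rho_j\Poi_{\theta+t_j}(y)\Big\}.
\]
The expression in braces is the convolution of $\Poi_\theta$ with $\Poi_0-\hat\rho$. By Lemma~\ref{lem:mix}, $\beta\le Cse^{-c_0L}=Cs/\ell$, and $s\le\sqrt n$. Under representation amortization, $\beta\le k'\|D_1\|\le Cs$, and $s=o(\sqrt{n/\ell})$ by hypothesis. This proves \eqref{eq:bias}.

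For $|\vartheta|\le1$ and any number $f\in[0,1]$,
\[
\E[e^{\vartheta fv_i}\mid\mathcal G_i]\le1+|\vartheta|\,\big|\E[v_i\mid\mathcal G_i]\big|+\vartheta^2\E[v_i^2\mid\mathcal G_i].
\]
The right side does not depend on $f$, and the $\mathcal G_i$ are independent. Therefore
\[
\E\exp\Big(\vartheta\sum_if_q(i)v_i\Big)\le\exp\big(|\vartheta|\beta+C\vartheta^2\sqrt n\big).
\]
Taking $\vartheta=\pm n^{-1/4}$ shows that $|\sum_if_q(i)v_i|\le\beta+Cn^{1/4}\ell$ with probability at least $1-2Q^{-2}$. The same bound holds with $f_q$ replaced by the constant $1$. Since
\[
P^*(f_q)-P_Y(f_q)=\frac{\sum_if_q(i)v_i-P_Y(f_q)\sum_iv_i}{\sum_ia_i^*},\qquad\sum_ia_i^*\ge3n,
\]
a union bound gives $\max_q|P^*(f_q)-P_Y(f_q)|=o(1/\sqrt{n\ell})$ with probability tending to one.

\paragraph{Step 3. (Merging.)}
The distribution $P^*$ depends only on the rates and the minority counts, so the classifiers are exchangeable given $(P^*,P_Y)$. Lemma~\ref{lem:valid} and Step~1 show that the $\Pi_1$-average of $\bbP(g(p)\le\alpha,\mathcal N)$ is at most $\alpha+o(1)$. As $\Pi_1(\Theta_\eps)\to1$, the first claim follows. The averaged bound holds for both orientations and at every fixed level, so \eqref{eq:hommel} gives the second. \qed

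\section{Proof of Theorem~\ref{thm:any}(i)}

We first show that a product measure is linear in its factors, up to their squared Hellinger distances.

\begin{lemma}\label{lem:prod}
For probability measures $\mu_q,\nu_q$, write $\mu_{-q}=\bigotimes_{q'\ne q}\mu_{q'}$. Then
\[
\Big\|\bigotimes_q\nu_q-\bigotimes_q\mu_q-\sum_q(\nu_q-\mu_q)\otimes\mu_{-q}\Big\|\le C\sum_q\hel(\mu_q,\nu_q).
\]
\end{lemma}

\begin{proof}
Work with densities. Let $e_q=\int(\nu_q-2\mu_q)_+$, so that $e_q\le C\hel(\mu_q,\nu_q)$. The probability density $\nu'_q=\min(\nu_q,2\mu_q)+e_q\mu_q$ satisfies $\|\nu_q-\nu_q'\|\le2e_q$. Replacing each $\nu_q$ by $\nu'_q$ changes the left side by at most $4\sum_qe_q$.

Write $\nu'_q=(1+d_q)\mu_q$. Then $\int d_q\,\mu_q=0$ and
\[
v_q:=\int d_q^2\,\mu_q\le\int\frac{(\min(\nu_q,2\mu_q)-\mu_q)^2}{\mu_q}\le(1+\sqrt2)^2\hel(\mu_q,\nu_q).
\]
Put $V=\sum_qv_q$. We must bound the $L^1(\bigotimes_q\mu_q)$ norm of $\prod_q(1+d_q)-1-\sum_qd_q$. If $V\le1$, its squared $L^2$ norm is $\prod_q(1+v_q)-1-V\le V^2$. If $V>1$, its $L^1$ norm is at most $2+\sqrt V\le3V$.
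\end{proof}

Take $L=4c_0^{-1}\log(QJ)$, so that \eqref{eq:small} holds. Represent the whole minority sample and the majority blocks by Poisson counts. Absorb the random orderings into the seeds, and condition on the common seed. All bounds below are uniform in that seed. We also condition on the minority counts of the fixed categories, and $i$ now ranges over the $k'$ random ones. Write $N_{qi}$ as the sum of a $\Poi_\theta$ variable, regarded as private randomness, and an independent $Z_{qi}\sim\Poi_{t_{j_i}}$.

\paragraph{Step 1. (Interpolation.)}
Under $\Pi_u$, the pairs $(N_i,j_i)$ are i.i.d.\ with law
\[
\nu_u(x,0)=\omega_0\{\Poi_\theta(x)+uD_2(x)\},\qquad\nu_u(x,j)=\omega_j\Poi_{\theta+t_j}(x)\quad(j\text{ odd}).
\]
The conditional rejection probability $\psi\in[0,1]$, given all these pairs, does not depend on $u$. Let $\Psi(u)=\E_u\psi$. It suffices to prove that $\sup_u|\Psi'(u)|\to0$.

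Let $\psi_i(x,j)$ be the expectation of $\psi$ over the other categories when $(N_i,j_i)=(x,j)$. Since $\sum_j\rho_j=1$,
\[
\Psi'(u)=\omega_0\sum_{i,x}D_2(x)\psi_i(x,0)=\E_u\Big[\psi\sum_i\chi_2(N_i,j_i)\Big]-R,
\]
where
\[
R=\omega_0\sum_{i,x}D_2(x)\sum_j\rho_j\{\psi_i(x,j)-\psi_i(x,0)\}.
\]
The variables $\chi_2(N_i,j_i)$ are independent and centered. By \eqref{eq:chi} and \eqref{eq:chimean}, their sum has variance at most $Cs(sL/n)\sum_jj^{-2}\to0$. It remains to bound $R$.

\paragraph{Step 2. (The common test sample.)}
Fix $i$, the count $N_i=x$, and the pairs of the other categories. Let $Y^0$ be a majority test sample drawn as if $j_i=0$, and let $\Lambda\ge3n$ be the corresponding sum of all the rates $\lambda$. A test sample for $j_i=j$ is obtained by replacing each entry of $Y^0$ by $i$, independently, with probability $t_j/(\Lambda+t_j)$. Let $\xi$ be the set of replaced positions. Then $\E|\xi|^2\le Q^2(t_j+t_j^2)$.

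Given $Y^0$ and $\xi$, the reports are independent. Let $K_q^{z,\xi}$ be the conditional law of $M_q$ when also $Z_{qi}=z$. This kernel does not depend on $j$. Put
\[
K_q^0=K_q^{0,\emptyset},\qquad\bar K_q^{j,\xi}=\sum_z\Poi_{t_j}(z)K_q^{z,\xi}.
\]
Given the string and the functions computed by block $q$, the variable $V_q$ is normal with standard deviation $\sigma=\tau/\sqrt n$. The replacement shifts its mean by some $\delta$ with $|\delta|\le|\xi|/m$. Moreover $\E_\xi\delta=\gamma t_j/(\Lambda+t_j)$, where $\gamma\in[-1,1]$ does not depend on $j$.

A shift $\delta$ moves a normal law by at most $\delta^2/\sigma^2$ in $\hel$. The change in the law equals $\delta$ times a fixed signed measure of norm at most $1/\sigma$, up to a remainder of norm at most $\delta^2/\sigma^2$. Averaging over the output of the block gives
\begin{equation}\label{eq:shift}
\E_\xi\hel(K_q^{z,\xi},K_q^{z,\emptyset})\le e_j,\qquad
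\big\|\E_\xi K_q^{z,\xi}-K_q^{z,\emptyset}-t_j\dot K_q^z\big\|\le e_j .
\end{equation}
Here $e_j=C(t_j+t_j^2)/(n\tau^2)$, and the signed measure $\dot K_q^z$ does not depend on $j$ and has norm at most $1/(\tau\sqrt n)$. Note that $\sum_j|\rho_j|e_j\le C/(n\tau^2)$.

\paragraph{Step 3. (A short report depends little on most categories.)}
Condition on all the pairs $(N_i,j_i)$ and on the majority test sample. The $Z_{qi}$ are then independent across $i$. The entropy bound for $U_q$ and the Gaussian channel bound for $V_q$ give, for the conditional mutual informations,
\[
\sum_iI(M_q;Z_{qi})\le I\big(M_q;(Z_{qi})_i\big)\le b\log2+\tfrac12\log(1+n/\tau^2)\le CJ .
\]
Let $I_{qi}(x,j)$ be the expectation of the $i$th term given $(N_i,j_i)=(x,j)$. Then
\[
\sum_{i,x,j}\nu_u(x,j)I_{qi}(x,j)\le CJ,\qquad
\E\sum_z\Poi_{t_j}(z)\,\hel(K_q^{z,\xi},\bar K_q^{j,\xi})\le I_{qi}(x,j).
\]
Here and below, $\E$ averages over the other categories, $Y^0$ and $\xi$. The term $z=0$ shows that $\E\hel(K_q^{0,\xi},\bar K_q^{j,\xi})\le e^{t_j}I_{qi}(x,j)$. By \eqref{eq:shift} and the triangle inequality for the Hellinger distance,
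\[
\mathcal H_{qi}(x,j):=\E\sum_z\Poi_{t_j}(z)\big\{\hel(K_q^{z,\xi},K_q^0)+\hel(K_q^{z,\emptyset},K_q^0)\big\}\le C\{e^{t_j}I_{qi}(x,j)+e_j\}.
\]
By \eqref{eq:chi}, $|D_2(x)\rho_j|e^{t_j}\le C(sL/n)\nu_u(x,j)$. Therefore
\begin{equation}\label{eq:A}
\mathcal A:=\sum_{q,i,x,j}|D_2(x)\rho_j|\,\mathcal H_{qi}(x,j)\le CQ\Big(\frac{sL}nJ+\frac s{n\tau^2}\Big)\le C\,\frac{QJsL}n .
\end{equation}

\paragraph{Step 4. (Cancellation of the linear terms.)}
The difference $\psi_i(x,j)-\psi_i(x,0)$ is the expected integral of the decision function against $\bigotimes_q\bar K_q^{j,\xi}-\bigotimes_qK_q^0$. The decision function is the same in both terms, because the minority counts are. Apply Lemma~\ref{lem:prod}. By convexity of $\hel$, the remainders contribute at most $C\mathcal A$ to $|R|$. Thus
\[
|R|\le C\mathcal A+\sum_{q,i,x}|D_2(x)|\,\E\|\mathcal L_q\|,\qquad
\mathcal L_q=\sum_j\rho_j\big(\E_\xi\bar K_q^{j,\xi}-K_q^0\big).
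\]
We have $\sum_j\rho_jt_j\Poi_{t_j}(z)=(z+1)\hat\rho_{z+1}$. So \eqref{eq:shift} and Lemma~\ref{lem:mix} give
\[
\|\mathcal L_q\|\le\sum_{z\ge1}|\hat\rho_z|\,\|K_q^{z,\emptyset}-K_q^0\|+\frac{Ce^{-c_0L}}{\tau\sqrt n}+\frac C{n\tau^2}.
\]
For the first term, apply the Cauchy--Schwarz inequality to the whole sum over $q,i,x,z$. Use $\sum_{z\ge1}|\hat\rho_z|\le Ce^{-c_0L}$ in one factor and $|\hat\rho_z|\le\sum_j|\rho_j|\Poi_{t_j}(z)$ in the other. This yields
\[
|R|\le C\Big\{\mathcal A+\big(Qse^{-c_0L}\mathcal A\big)^{1/2}+\frac{Qse^{-c_0L}}{\tau\sqrt n}+\frac{Qs}{n\tau^2}\Big\}.
\]
By \eqref{eq:small} and \eqref{eq:A},
\[
|R|\le C\big\{QJ\sqrt{L/n}+Q\sqrt J\,e^{-c_0L/2}\big\}.
\]
The first term vanishes because $L=O(\log n)$ and $QJ=o(\sqrt{n/\log n})$. The second vanishes because $e^{-c_0L/2}=(QJ)^{-2}$. Hence $\Psi(1)-\Psi(0)\to0$. Since $\Pi_0$ is supported on the null and $\Pi_1(\Theta_\eps)\to1$, the proof is complete. \qed

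\section{Proofs of the Upper Bounds}

\subsection{Moments of the learners}

In this appendix, $a_i=nP_X(i)/4$ and $\lambda_i=nP_Y(i)/4$. Put
\[
d_i=a_i-\lambda_i,\qquad\sigma_i=a_i+\lambda_i,\qquad\kappa_i=\frac{1-e^{-\sigma_i}}{\sigma_i}\asymp\frac1{1+\sigma_i},
\]
with $\kappa_i=1$ if $\sigma_i=0$. Given $N_i+N_{qi}=t\ge1$, the variable $u_{qi}$ has mean $d_i/\sigma_i$ and variance at most $1/t$. Consequently
\begin{equation}\label{eq:u}
\E u_{qi}=\kappa_id_i,\qquad\Var u_{qi}\le C\kappa_i,\qquad\E u_{qi}^2\le\kappa_i\sigma_i .
\end{equation}

Under full refitting, let $w_i=\E h(N'_{qi})$. Under representation amortization, let $w_i=1/(1+N_i'')+1/L$. In both cases $1/L\le w_i\le2$. Write $\bar w_i=1/(1+L\lambda_i)+1/L$. Then $\E w_i^{-1}\le C/\bar w_i$ and $\E w_i^2\le C\bar w_i^2$, by \eqref{eq:weight} in the first case and by elementary Poisson moments in the second. Also
\[
1/(\bar w_i\kappa_i)\le C(1+L\sigma_i),\qquad\min(1,\lambda_i)\,\bar w_i^2\le C/L .
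\]
Since $k\ge nL$, it follows that
\begin{equation}\label{eq:W}
\sum_i\frac1{w_i\kappa_i}\le C_0k,\qquad\sum_i\lambda_i\min(1,\lambda_i)w_i^2\le C_0\frac nL .
\end{equation}
Under full refitting this holds deterministically, with a universal $C_0$. Under representation amortization it holds with probability at least $1-C/C_0$. In that case we condition on counts $N''$ satisfying \eqref{eq:W}, and let $C_0\to\infty$ at the end of the power calculation.

Let $\mathcal F$ be generated by the counts $N_i$ under full refitting, and by all training counts under representation amortization. Given $\mathcal F$, the $F_q$ are i.i.d. Define
\[
\bar F=\E[F_q\mid\mathcal F],\quad\Delta_q=\sum_id_iF_q(i),\quad S=\sum_iw_i\kappa_id_i^2,\quad
\bar Z=\frac{nG}{2Q}\sum_q(A_q-B_q).
\]

\begin{lemma}\label{lem:mom}
With constants depending only on $C_0$, and for $q\ne q'$:
\begin{enumerate}[label=(\alph*)]
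\item $\E\Delta_q=S\ge cn^2\TV(P_X,P_Y)^2/k$, \ $\Var\E[\Delta_q\mid\mathcal F]\le CS$, and $\E\Delta_q^2\le CH^2L^2(S+S^2)$.
\item $\E(P_X+P_Y)(\bar F^2)\le C(1/L+S/n)$.
\item $\E\{P_X(F_q)\}^2+\E\{P_X(F_qF_{q'})-P_X(\bar F^2)\}^2\le CH^4(1+LS)/n$.
\item $\E\bar Z=S$ and $\Var\bar Z\le C(S+n/L)+C\{nG^2+H^2L^2(S+S^2)\}/Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Different categories are independent, and $\sum_i\kappa_id_i^2\le LS$.

(a) The mean follows from \eqref{eq:u}. By the Cauchy--Schwarz inequality and \eqref{eq:W}, $S\ge(\sum_i|d_i|)^2/(C_0k)$. Next,
\[
\Var\E[\Delta_q\mid\mathcal F]\le\sum_id_i^2w_i^2\Var u_{qi}\le CS,\qquad
\Var\Delta_q\le H^2\sum_id_i^2(C\kappa_i+\kappa_i^2d_i^2).
\]
The last sum is at most $CLS+L^2S^2$.

(b) By \eqref{eq:u}, the left side is at most $(4/n)\sum_iw_i^2\kappa_i\sigma_i^2$. Use $\sigma_i^2\le8\lambda_i^2+2d_i^2$, $\kappa_i\lambda_i\le\min(1,\lambda_i)$ and \eqref{eq:W}.

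(c) Note that $P_X(i)\kappa_i\le4/n$. Hence $\{\E P_X(F_q)\}^2\le\sum_iP_X(i)w_i^2\kappa_i^2d_i^2\le CS/n$. The variance of $P_X(F_q)$ and the expected conditional variance of $P_X(F_qF_{q'})$ given $\mathcal F$ are both at most
\[
H^4\sum_iP_X(i)^2(C\kappa_i+\kappa_i^2d_i^2)\le CH^4(1+LS)/n .
\]
The conditional mean of $P_X(F_qF_{q'})$ is $P_X(\bar F^2)$.

(d) Let $Z_q=nG(A_q-B_q)/2$. Given the training data, $Z_q$ has mean $\Delta_q$ and variance at most $nG^2$. Given $\mathcal F$ and both test samples, the $Z_q$ are i.i.d.\ with mean $(n/4)(\hat P_X-\hat P_Y)(\bar F)$, where hats denote the empirical test distributions. By (a) and (b), this mean has variance at most $C(S+n/L)$. Add $Q^{-1}\Var Z_q$ and use (a).
\end{proof}

If $\eps/\eps_L\to\infty$, part (a) shows that, uniformly over $\Theta_\eps$,
\begin{equation}\label{eq:zeta}
\zeta:=S\sqrt{L/n}\to\infty .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:any}(ii)}

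Here $L=\ell$ and $G=H=2Q^{1/4}$. Replacing $B_q$ by $V_q$ adds at most $nG^2/Q$ to the variance of $\bar Z$. By Lemma~\ref{lem:mom}(d), the resulting statistic has mean $S$ and variance at most $C(S+n/L)+o(1)S^2$. The test compares it with $(C_1/2)\sqrt{n/(\alpha L)}$. Under the null $S=0$, and Chebyshev's inequality gives the size bound for large $C_1$. Under the alternative, Chebyshev's inequality and \eqref{eq:zeta} give power tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:exch}(ii)}

In both cases $G\ge2H$, so $1/4\le f_q\le3/4$. The size bound follows from Lemma~\ref{lem:valid} with $P^*=P_Y$ and $\underline\pi=1/4$, together with \eqref{eq:hommel}. For the power of both tests, it suffices to show that $g_{\rm exch}(p)\to0$ in probability along every sequence of alternatives. Note that $HL\le\ell^2$ for large $Q$.

Put $W_q=2\sqrt n(A_q-B_q)$ and $\tilde W_q=W_q/\sqrt{1+1/Q}$. If $W_q\ge0$, then $-T_q\ge\tilde W_q$, apart from the case $0/0$, so $p_q\le\Phi(-\tilde W_q)$ whenever $W_q>0$. By passing to subsequences, we may treat two cases separately.

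\paragraph{Case 1. ($S\ge n^{3/4}$.)}
Lemma~\ref{lem:mom}(d) gives $\bar Z/S\to1$ in probability. Hence $\max_qW_q\ge cn^{1/4}/\sqrt\ell$ with probability tending to one. Taking $l=Q$ and $v=1$ in \eqref{eq:gexch}, we obtain $g_{\rm exch}(p)\le(QC_Q+1)e^{-c\sqrt n/\ell}\to0$.

\paragraph{Case 2. ($S<n^{3/4}$.)}
We use only the first $Q'=\lceil Q^\beta\rceil$ blocks, where $\beta\in(0,1)$ is fixed and small enough that $Q'\le n^{1/20}$. Taking $l=v=Q'$ in \eqref{eq:gexch} shows that it suffices to prove
\begin{equation}\label{eq:goal}
\frac1{\ell Q'}\sum_{q\le Q'}\frac1{p_q}\to\infty\quad\text{in probability.}
\end{equation}
Let $\phi_q=F_q/G$. Let $\E'$ denote expectation given the training data, and put $\mu_q=\E'W_q=4\Delta_q/(\sqrt nG)$, which has mean $\zeta/\sqrt\ell$. By Lemma~\ref{lem:mom}(a),
\begin{equation}\label{eq:mu}
\frac1{Q'}\sum_q\mu_q=(1+o_{\bbP}(1))\frac\zeta{\sqrt\ell},\qquad
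\frac1{Q'}\sum_q\mu_q^2=O_{\bbP}(\ell^4)\frac{\zeta^2}\ell .
\end{equation}
The bound in Lemma~\ref{lem:mom}(c) is $n^{-1/4+o(1)}$, and there are at most $n^{1/10}$ pairs of blocks. Since $\ell/G^2=L/16$, a union bound and Lemma~\ref{lem:mom}(b) give
\[
\Gamma:=\ell\max_{q\ne q'\le Q'}\big\{|P_X(\phi_q\phi_{q'})|+P_X(\phi_q)^2\big\}=O_{\bbP}(1).
\]

Fix $\delta>0$ with $8\delta^2<\beta$, and let $x\in\mathcal I=[\delta\sqrt\ell,2\delta\sqrt\ell]$. Put $\vartheta=x/\sqrt{n(1+1/Q)}$. Given the training data, the test points are independent, so
\[
\E'e^{x\tilde W_q}=\{\cosh\vartheta+P_X(\phi_q)\sinh\vartheta\}^n\,\{\cosh(\vartheta/Q)-P_Y(\phi_q)\sinh(\vartheta/Q)\}^m .
\]
Expanding the logarithm gives
\[
\log\E'e^{x\tilde W_q-x^2/2}=\frac{x\mu_q}{\sqrt{1+1/Q}}-\frac{x^2}2P_X(\phi_q)^2+O\Big(\frac{x^2}Q+\frac{x^3}{\sqrt n}\Big).
\]
Hence, on the event $\{\delta^2\Gamma\le1\}$,
\begin{equation}\label{eq:mgf}
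\E'e^{x\tilde W_q-x^2/2}\ge cx(\mu_q)_+ .
\end{equation}

Let $E_q(x)=e^{x\tilde W_q}/\E'e^{x\tilde W_q}$. Code the labels as $\varepsilon=\pm1$ and use $e^{\vartheta\varepsilon}=\cosh\vartheta\,(1+\varepsilon\tanh\vartheta)$. This shows that
\[
\E'[E_q(x)E_{q'}(x)]\le\exp(2x^2|c_{qq'}|+2x^2/Q),
\]
where $c_{qq'}$ is the conditional covariance of the two labels given to one minority test point. We have $|c_{qq'}|\le2\Gamma/\ell$ for $q\ne q'$, and $c_{qq}\le1$.

Define the weights $\omega_q=(\mu_q)_+/\sum_{q'}(\mu_{q'})_+$. By \eqref{eq:mu}, they are well defined with probability tending to one, and $\sum_q\omega_q^2=O_{\bbP}(\ell^4/Q')$. Put
\[
\mathcal E=\frac1{|\mathcal I|}\int_{\mathcal I}\sum_{q\le Q'}\omega_qE_q(x)\,dx .
\]
Then $\E'\mathcal E=1$ and, by Jensen's inequality,
\[
\E'(\mathcal E-1)^2\le e^{16\delta^2\Gamma+o(1)}-1+2Q^{8\delta^2}\sum_q\omega_q^2=e^{16\delta^2\Gamma}-1+o_{\bbP}(1).
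\]
Since $\Gamma$ is tight, the event $\{\mathcal E\ge1/2,\ \delta^2\Gamma\le1\}$ has limiting probability as close to one as we wish when $\delta$ is small.

Finally, for every real $y$,
\[
\int_0^\infty xe^{xy-x^2/2}\,dx=1+\sqrt{2\pi}\,ye^{y^2/2}\Phi(y).
\]
This is at most $1$ for $y\le0$, and at most $2/\Phi(-y)$ for $y>0$ by Mills' inequality. Therefore $1/p_q\ge\frac12\int_{\mathcal I}xe^{x\tilde W_q-x^2/2}\,dx$. On the event just described, \eqref{eq:mgf} and \eqref{eq:mu} give
\[
\frac1{Q'}\sum_q\frac1{p_q}\ \ge\ c(\delta\sqrt\ell)^3\,\mathcal E\,\frac1{Q'}\sum_q(\mu_q)_+\ \ge\ c\,\delta^3\ell\,\zeta\,(1+o_{\bbP}(1)).
\]
By \eqref{eq:zeta}, letting first $n\to\infty$ and then $\delta\to0$ proves \eqref{eq:goal}. \qed

\end{document}
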